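# Coalition Bandits: Tuning Hyper-parameters Jointly without Knowing Which Ones Interact

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit algorithm with $L$ hyper-parameters, each with $n$ candidate values, has $n^L$ configurations. The Syndicated Bandits framework of Ding et al. avoids this count by giving every hyper-parameter its own learner. We show that independent learners can suffer linear regret once two hyper-parameters interact, and we give a tuner that handles interactions without being told about them.

Fix $k$. Simultaneously for every set $U$ of at most $k$ hyper-parameters and every time interval, the tuner's regret against the best joint resetting of $U$ is $\tilde O(\sqrt{n^kT})$, plus a constant multiple of the interaction between $U$ and the other hyper-parameters. The first term depends on $L$ only through logarithms. The bound holds for arbitrary, adaptively chosen rewards, and the tuner runs in polynomial time.

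In particular, suppose the reward is additive over unknown blocks of size at most $k$, and both the blocks and the comparator change across $s$ unknown phases. Then the regret against the best joint configurations is $\tilde O(L\sqrt{n^ksT})$. This matches a lower bound for tuners that know the blocks and the phases. We also prove that for $k\ge3$ the interaction term cannot be removed without a polynomial dependence on $L$.

## 1 Introduction

Contextual bandit algorithms learn to choose actions from the rewards of their own past choices, and their performance depends heavily on hyper-parameters. LinUCB [2] has an exploration parameter and a regularization parameter, and NeuralUCB [3] has several more. These values must be selected online, because every trial of a poor configuration costs reward.

Ding et al. [1] place an adversarial bandit algorithm on top of the contextual bandit algorithm. An adversarial method is needed because the value of a configuration depends on the history, which the tuner itself has shaped. They consider two designs.

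- One EXP3 learner over all configurations has tuning regret $\tilde O(\sqrt{n^LT})$.
- Syndicated Bandits runs $L$ independent EXP3 learners on the common reward. Proposition 1 in the appendix of [1] states that its regret against the best joint configuration is $\tilde O(L\sqrt{nT})$.

The second statement does not hold in the generality claimed, and no tuner can satisfy it (Proposition 1 and Theorem 3 below). Independent learners ensure that no *single* hyper-parameter should have been set differently. Two hyper-parameters may have to move together, and one rarely knows in advance which do. The question behind [1] therefore remains: can a tuner pay a product of candidate counts only where hyper-parameters interact, and a sum everywhere else?

In this work we answer this question positively, through a stronger local guarantee. The *coalition regret* of a set $U$ is the reward that would have been gained by overwriting the hyper-parameters in $U$ with their best joint value, leaving the others as played. Our results, for fixed $k$, are as follows.

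1. **All coalitions for the price of one (Theorem 2).** For every $|U|\le k$ and every interval, the coalition regret is $\tilde O(\sqrt{n^kT})+O(\sum_t\epsilon_t(U))$. Here $\epsilon_t(U)$ measures the interaction across the boundary of $U$. Interactions inside $U$ and outside $U$ are unrestricted. The first term is the minimax cost of tuning one known set of size $k$, although about $L^k$ overlapping sets are served by one scalar reward per round.
2. **Optimal regret under unknown and changing structure (Corollary 1, Theorem 3(1)).** Summing over blocks gives an oracle inequality against the best joint configuration. It holds for every piecewise constant sequence of partitions, and its leading term $\tilde O(L\sqrt{n^ksT})$ is optimal.
3. **The interaction term is necessary (Theorems 1 and 3(2)).** Without it, the minimax coalition regret lies between $\Omega(\sqrt{L^{k-2}n^kT})$ and $\tilde O(\sqrt{L^{k-1}n^kT})$.

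As in [1], all configurations are evaluated on the history that was actually generated.

## 2 Related work

Kang et al. [4] extend online tuning to continuous hyper-parameters, with a worst-case regret exponent that tends to one as their number grows. Corral [5] has regret polynomial in the number of base algorithms, which here is $n^L$. Luo et al. [6] obtain logarithmic dependence for suitable base algorithms, but update all of them in every round.

If the reward is additive over a *known* partition, tuning is a multi-task bandit problem with summed feedback. See [8] for lower bounds and [9] for an efficient algorithm against adaptive adversaries. For an *unknown* partition and adversarial rewards, the best earlier bound we know comes from a linear bandit algorithm on all interactions of order at most $k$ [10, 11]. It is $\tilde O(L^{(k+1)/2}\sqrt{n^kT})$ for a fixed comparator. Corollary 1 replaces $L^{(k+1)/2}$ by $L$.

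For stationary rewards, sparse regression avoids the factor $L^{k/2}$ at the rate $T^{2/3}$ [12, 13]. In additive Bayesian optimization, the analysis of [14] takes the decomposition as given. Ziomek and Bou-Ammar [15] observe that learned decompositions can be misled by locally collected data. They use random decompositions instead, and pay a mismatch term even when an exact decomposition exists.

It is well known that independent learners can miscoordinate [16]; see [17] for a recent analysis. Deviations by coalitions go back to Aumann [18]. We use four standard tools:

- playing a stationary distribution of weighted deviations [19, 20];
- variance bonuses [7, 6];
- fixed-share updates [21];
- a quadratic multiplier for heavy-tailed estimates, after Catoni [22].

The main new ingredient is the construction in Section 5.

**Notations.** Let $[n]=\{1,\dots,n\}$. For a function $f$ and a signed measure $\sigma$ on a finite set, write $f(\sigma)=\sum_\alpha f(\alpha)\sigma(\alpha)$. For a fully supported distribution $\pi$, define the norm $\|\sigma\|_\pi^2=\sum_\alpha\sigma(\alpha)^2/\pi(\alpha)$. Inequalities between measures are pointwise. Asymptotic notation hides factors depending only on $k$, and $\tilde O$ also hides powers of $\log(LnT/\delta)$.

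## 3 Preliminaries

Let $n,T\ge2$ and $1\le k\le L$. The set of configurations is $J=[n]^L$, and $J_U=[n]^U$ for $U\subseteq[L]$. Smaller candidate sets can be padded with duplicates.

At round $t$, the tuner draws $\alpha_t\in J$. The contextual bandit algorithm uses this configuration to pull an arm, and a reward $Y_t\in[0,1]$ is observed. Let $\mathcal F_{t-1}$ contain everything that precedes the draw, including past configurations. Our only assumption is that
$$\mathbb E[Y_t\mid\mathcal F_{t-1},\alpha_t]=f_t(\alpha_t)$$
for an $\mathcal F_{t-1}$-measurable function $f_t:J\to[0,1]$, unknown to the tuner.

This follows from the assumption in [1] that the history and the configuration determine the distribution of the pulled arm. Conversely, every such sequence $f_t$ can occur. Take two arms with rewards $0$ and $1$, and an algorithm that pulls the second with probability $f_t(\alpha_t)$.

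A *move* $\phi=(U,v)$ consists of a support $U=U_\phi$ with $1\le|U|\le k$ and a value $v\in J_U$. It maps $\alpha$ to the configuration $\phi(\alpha)$ obtained by replacing $\alpha_U$ with $v$. The image of a measure $\nu$ under this map is $\phi\nu$. Let $\Phi$ be the set of moves, and put
$$N=|\Phi|\le(Ln)^k,\qquad H=\lceil\log_2(TN)\rceil,\qquad \iota=\log(4T^2N/\delta),$$
where $\delta\in(0,1)$ is the failure probability. The *coalition regret* against $\phi$ on an interval $I\subseteq[T]$ is
$$\mathrm{Reg}_I(\phi)=\sum_{t\in I}\big[f_t(\phi(\alpha_t))-f_t(\alpha_t)\big].$$

The *interaction* of $U$ with the other hyper-parameters is
$$\epsilon_f(U)=\max_{x,x'\in J_U,\ y,y'\in J_{U^c}}\big|f(x,y)-f(x',y)-f(x,y')+f(x',y')\big|.$$
We write $\epsilon_t(U)=\epsilon_{f_t}(U)$. It vanishes exactly when $f_t$ is a function of $\alpha_U$ plus a function of $\alpha_{U^c}$. This happens, for example, when $U$ and $U^c$ govern the decisions on disjoint segments of the traffic. If $f_t$ is a sum of overlapping terms, only the terms that straddle $U$ contribute.

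**Proposition 1.** *Let $L=n=k=2$. Suppose the two coordinates of $\alpha_t$ are independent given $\mathcal F_{t-1}$, as in Syndicated Bandits. Then for some sequence $f_t$,*
$$\max_{\alpha\in J}\ \mathbb E\sum_{t=1}^T\big[f_t(\alpha)-f_t(\alpha_t)\big]\ge T/4 .$$

The argument in [1] compares configurations whose later coordinates are frozen at the comparator, whereas the observed reward comes from their sampled values. Our examples do not contradict the $\tilde O(T^{2/3})$ bound of [1] for generalized linear algorithms after a warm-up. All proofs are in the Appendix.

## 4 A two-layer structure for tuning coalitions

The top layer keeps weights $q$ on the moves. The second layer turns these weights into a distribution over configurations, and into a surrogate for the gain of each move. We first state what the second layer must deliver.

**Definition 1.** A *$(\kappa,\bar V)$-design* takes any distribution $q$ on $\Phi$ with $\min_\phi q_\phi\ge2^{-H}$. It returns a fully supported distribution $\pi$ on $J$, signed measures $\sigma_\phi$ on $J$, and numbers $V_\phi\ge\|\sigma_\phi\|_\pi^2$ such that:

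- **(D1)** $\sum_\phi q_\phi\sigma_\phi=0$.
- **(D2)** $|f(\sigma_\phi)-f(\phi\pi-\pi)|\le\kappa\,\epsilon_f(U_\phi)$ for every function $f$ and every move $\phi$.
- **(D3)** $\sum_\phi q_\phi V_\phi\le\bar V$.

**Algorithm 1: A two-layer tuner for coalitions**

*Input:* horizon $T$, learning rate $\eta\in(0,1/4]$, and a design. Start with $q_1$ uniform on $\Phi$. For $t=1,\dots,T$:

1. Apply the design to $q_t$ to obtain $\pi_t$, $\sigma_{t,\phi}$ and $V_{t,\phi}$.
2. Draw $\alpha_t\sim\pi_t$, run the contextual bandit algorithm for one round, and observe $Y_t$.
3. For every move, compute
$$x_{t,\phi}=\eta Y_t\frac{\sigma_{t,\phi}(\alpha_t)}{\pi_t(\alpha_t)},\qquad u_{t,\phi}=1+x_{t,\phi}+x_{t,\phi}^2+2\eta^2V_{t,\phi}.$$
4. With $Z_t=\sum_\phi q_{t,\phi}u_{t,\phi}$, update
$$q_{t+1,\phi}=\Big(1-\frac1T\Big)\frac{q_{t,\phi}u_{t,\phi}}{Z_t}+\frac1{TN}.$$

The multipliers $u_{t,\phi}$ are positive and $q_{t,\phi}\ge1/(TN)\ge2^{-H}$, so the algorithm is well defined.

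### 4.1 Regret analysis

Fix a move $\phi$. Let $r_t=f_t(\phi(\alpha_t))-f_t(\alpha_t)$, let $\bar r_t=f_t(\phi\pi_t-\pi_t)$ be its conditional mean, and let $G_t=\min\{1,f_t(\sigma_{t,\phi})\}$. Then
$$\mathrm{Reg}_I(\phi)=\underbrace{\sum_{t\in I}G_t}_{\text{Quantity (A)}}+\underbrace{\sum_{t\in I}(\bar r_t-G_t)}_{\text{Quantity (B)}}+\underbrace{\sum_{t\in I}(r_t-\bar r_t)}_{\text{Quantity (C)}}.$$
Quantity (A) is controlled by the top layer, using (D1) and (D3). Quantity (B) is the error of the surrogate, controlled by (D2). Quantity (C) is sampling noise.

**Lemma 1.** *Run Algorithm 1 with a $(\kappa,\bar V)$-design, where $\bar V\ge1$. With probability at least $1-\delta$, all intervals $I$ and moves $\phi$ satisfy*
$$\mathrm{Reg}_I(\phi)\le4\eta\bar V|I|+\frac{4\iota}{\eta}+\kappa\sum_{t\in I}\epsilon_t(U_\phi).$$

The classical choice is a stationary distribution $\pi=\sum_\phi q_\phi\,\phi\pi$, with $\sigma_\phi=\phi\pi-\pi$. The usual estimate $\phi\pi\le\pi/q_\phi$ gives $\bar V=N$. We save a factor of $L$ because moves with disjoint supports commute.

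**Theorem 1.** *The stationary distribution gives a $(0,\ k(H+1)L^{k-1}n^k)$-design. Hence, for a suitable $\eta$, with probability at least $1-\delta$,*
$$\max_{I,\phi}\mathrm{Reg}_I(\phi)=\tilde O\big(\sqrt{L^{k-1}n^kT}\big).$$

## 5 The Coalition Bandits framework for many hyper-parameters

We now construct a design whose variance has no polynomial dependence on $L$. It rests on three ideas.

First, the weights determine a temporary partition into *groups*. Two groups stay apart only if substantial weight lies on moves that separate them.

Second, the groups explore at a common random level. This preserves their marginals and makes their rare values occur together. The chance of seeing a combination is then governed by its rarest part, instead of by the product over its parts.

Third, the gain of a move is split into main effects of single groups and cross terms between two groups. The main effects cancel on average. Each cross term is charged to the moves that separate the two groups. A move whose support does not interact with its complement pays nothing in expectation, whether or not the groups are correct.

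For a set $C\subseteq[L]$, let $\rho(C)$ be the total weight of the moves whose support meets $C$. A move *separates* disjoint sets $C,C'$ if its support contains one and is disjoint from the other. Let $\mathrm{sep}(C,C')$ be the total weight of such moves.

A *local move* of $C$ is a move supported in $C$, acting on $J_C$. If $U_\phi$ meets $C$, let $\phi_C$ be the local move obtained by restricting $\phi$ to $U_\phi\cap C$. Put $\xi(\psi)=(3kn)^{-|U_\psi|}$.

**Algorithm 2: The sampling distribution of Coalition Bandits**

*Input:* weights $q$ on $\Phi$.

1. Start with singleton groups. While two groups satisfy $\mathrm{sep}(C,C')<\frac1{2k}\max\{\rho(C),\rho(C')\}$, merge them.
2. For each group $C$ and local move $\psi$, let $q_C(\psi)=\rho(C)^{-1}\sum_{\phi:\,\phi_C=\psi}q_\phi$. Find a distribution $p_C$ on $J_C$ with
$$p_C=\sum_\psi q_C(\psi)\,\psi p_C.\tag{1}$$
3. For $j\in[H]$, set $w_j=2^{-j}/(4H)$ and
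$$\mu_{C,j}=p_C+\sum_\psi\min\{\xi(\psi),2^jq_C(\psi)\}\,(\psi p_C-p_C).$$
4. Set $w_0=1-\sum_{j\ge1}w_j$, and define $\mu_{C,0}$ by
$$\sum_{j=0}^Hw_j\mu_{C,j}=p_C.\tag{2}$$
5. Return $\pi=\sum_{j=0}^Hw_j\mu_j$, where $\mu_j=\bigotimes_C\mu_{C,j}$.

It remains to define the surrogates. The *depth* $d(\psi)$ of a local move of $C$ is the least $j\ge1$ with $2^jq_C(\psi)\ge\xi(\psi)$. It is at most $H$, because $q_C(\psi)\ge q_\psi\ge2^{-H}$. For a general move, let $d(\phi)=\max_Cd(\phi_C)$, over the groups that meet $U_\phi$.

**Main effects.** For each group $C$ that meets $U_\phi$, let
$$\gamma_{\phi,C}=(\phi_Cp_C-p_C)\otimes\bigotimes_{C'\ne C}\mu_{C',0}.$$

**Cross terms.** List the groups that meet $U_\phi$ as $C_1,\dots,C_g$, so that $g\le k$. Abbreviate $\phi_{C_r}$, $p_{C_r}$, $\mu_{C_r,j}$ to $\phi_r$, $p_r$, $\mu_{r,j}$. For $0\le j\le H$, put $j^+=\max\{j,d(\phi)\}$ and
$$D_i^j=\phi_i\mu_{i,j}-\mu_{i,j},\qquad 
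\nu^j_{i,r}=\begin{cases}\phi_rp_r,&r<i,\\ \mu_{r,j},&r>i.\end{cases}$$
For distinct $i,i'\in[g]$, let $\beta^j_{i,i'}$ be the product measure with the following factors.

| Group | Factor |
|---|---|
| $C_i$ | $D_i^j$ |
| $C_{i'}$ | $\nu^j_{i,i'}-\mu_{i',0}$ |
| $C_r$ with $r<i'$, $r\ne i$ | $\mu_{r,0}$ |
| $C_r$ with $r>i'$, $r\ne i$ | $\nu^j_{i,r}$ |
| $C$ disjoint from $U_\phi$ | $\mu_{C,j^+}$ |

Set $\beta_{\phi,C_i,C_{i'}}=\sum_{j=0}^Hw_j\beta^j_{i,i'}$, and collect the terms of $\phi$ in
$$\tau_\phi=\sum_i\gamma_{\phi,C_i}+\sum_{i\ne i'}\beta_{\phi,C_i,C_{i'}}.$$

**Charges.** The cross terms are indexed by triples $e=(\phi_e,C,C')$, where $(C,C')$ is an ordered pair of distinct groups that both meet the support of $\phi_e$. Let $c_{\phi,e}=q_{\phi_e}/\mathrm{sep}(C,C')$ if $\phi$ separates $C$ and $C'$, and $c_{\phi,e}=0$ otherwise. With $\Gamma=(3kn)^k$ and $b_\phi=6H\sqrt{\Gamma\,2^{d(\phi)}}$, define
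$$\sigma_\phi=\tau_\phi-\sum_ec_{\phi,e}\beta_e,\qquad V_\phi=\Big(k^2b_\phi+\sum_ec_{\phi,e}b_{\phi_e}\Big)^2.\tag{3}$$

*Coalition Bandits* is Algorithm 1 run with Algorithm 2 and (3).

### 5.1 Regret analysis

The core of the analysis is the following deterministic statement.

**Lemma 2.** *Algorithm 2 and (3) form a $(16k^3,\bar V)$-design with $\bar V=1080\,k^6H^2(3kn)^k$.*

Combining it with Lemma 1 gives our main result.

**Theorem 2.** *Let $f_1,\dots,f_T$ be arbitrary and adaptively chosen, and let $\bar V$ be as in Lemma 2. With probability at least $1-\delta$, Coalition Bandits satisfies, for all intervals $I$ and all moves $\phi$,*
$$\mathrm{Reg}_I(\phi)\le4\eta\bar V|I|+\frac{4\iota}\eta+16k^3\sum_{t\in I}\epsilon_t(U_\phi).$$
*In particular, for $\eta=\min\{1/4,\sqrt{\iota/(\bar VT)}\}$,*
$$\mathrm{Reg}_I(\phi)\le\tilde O\big(\sqrt{n^kT}\big)+16k^3\sum_{t\in I}\epsilon_t(U_\phi).$$

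Local guarantees add up to a global one. An *$s$-phase comparator* is a sequence of pairs $(\alpha_t^*,P_t)$ that is constant on each of at most $s$ intervals covering $[T]$. Here $\alpha_t^*\in J$, and $P_t$ is a partition of $[L]$ into blocks of size at most $k$.

**Corollary 1.** *Let $\eta=\min\{1/4,\sqrt{s\iota/(\bar VT)}\}$. With probability at least $1-\delta$, every $s$-phase comparator satisfies*
$$\sum_{t=1}^T\big[f_t(\alpha_t^*)-f_t(\alpha_t)\big]\le8L\sqrt{\bar VsT\iota}+17k^3\sum_{t=1}^T\sum_{B\in P_t}\epsilon_t(B).$$
*If each $f_t$ is additive over the blocks of $P_t$, the right side is $\tilde O(L\sqrt{n^ksT})$.*

**Remark 1.** With $s=1$, the left side is the tuning regret studied in [1]. The expected regret of the contextual bandit algorithm equals the expectation of this quantity plus the expected regret of the comparator on the shared history. The partitions may be chosen after the run, and the tuner needs no bound on the interactions.

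**Remark 2.** Groups have at most $k$ members, so (1) is a linear system with at most $n^k$ unknowns. All measures above are explicit sums of product measures, and they are evaluated only at $\alpha_t$. A round therefore takes $(Ln)^{O(k)}\,\mathrm{polylog}\,T$ arithmetic operations and one step of the contextual bandit algorithm.

**Remark 3.** Suppose the hyper-parameters range over $[0,1]$ and $f_t$ is $1$-Lipschitz in each of them. Rounding a move to a grid with $n=\lceil T^{1/(k+2)}\rceil$ points costs at most $kT/n$. The leading term of Theorem 2 becomes $\tilde O(T^{(k+1)/(k+2)})$, with an exponent independent of $L$.

## 6 Lower bounds

**Theorem 3.** *The following hold for every tuner, with Bernoulli rewards.*

1. *Let $L=mk$ and $n^k\ge8$, and let $T/s$ be an integer that is at least $m^2n^k$. Reveal to the tuner a partition into $m$ blocks of size $k$, and a division of $[T]$ into $s$ equal phases. For some rewards that are additive over this partition and stationary in each phase, the expected regret against an $s$-phase comparator is at least $m\sqrt{n^ksT}/40$.*

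2. *Let $2\le k\le L$, $M=\binom Lk(n-1)^k$ and $T\ge2L^2M$. For some stationary reward function and some move $\phi$,*
$$\mathbb E\,\mathrm{Reg}_{[T]}(\phi)\ \ge\ \frac1L\sqrt{\frac{MT}{3072k}}+\frac15\sum_{t=1}^T\epsilon_t(U_\phi).$$

Part (1) is a standard multi-task lower bound (compare [8]), included to show that Corollary 1 is tight. In part (2), the first term is $\Omega(\sqrt{L^{k-2}n^kT})$. Thus for $k\ge3$, any guarantee with leading term $\tilde O(\sqrt{n^kT})$ must also pay a constant fraction of the interaction.

## 7 Conclusion

We have given a tuner that serves all small coalitions of hyper-parameters at once. Up to logarithmic factors and constants depending on $k$, each coalition pays the cost of tuning $k$ hyper-parameters alone, plus its interaction with the rest. This yields the additive dependence on $L$ sought in [1], for adaptive rewards and for blocks that are unknown, approximate and changing.

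Two questions remain open. Our leading term contains a factor $k^{O(k)}$, which we have not shown to be necessary. For coalition regret without the interaction term, our upper and lower bounds differ by a factor of $\sqrt L$.

## References

[1] Q. Ding, Y. Kang, Y.-W. Liu, T. C. M. Lee, C.-J. Hsieh, J. Sharpnack. Syndicated Bandits: A framework for auto tuning hyper-parameters in contextual bandit algorithms. arXiv:2106.02979.

[2] L. Li, W. Chu, J. Langford, R. Schapire. A contextual-bandit approach to personalized news article recommendation. WWW, 2010.

[3] D. Zhou, L. Li, Q. Gu. Neural contextual bandits with UCB-based exploration. ICML, 2020.

[4] Y. Kang, C.-J. Hsieh, T. C. M. Lee. Online continuous hyperparameter optimization for generalized linear contextual bandits. TMLR, 2024.

[5] A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.

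[6] H. Luo, M. Zhang, P. Zhao, Z.-H. Zhou. Corralling a larger band of bandits. COLT, 2022.

[7] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[8] A. Cohen, T. Hazan, T. Koren. Tight bounds for bandit combinatorial optimization. COLT, 2017.

[9] A. Maiti, Z. Fan, K. Jamieson, L. Ratliff, G. Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. arXiv:2504.00461.

[10] S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.

[11] J. Zimmert, T. Lattimore. Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. COLT, 2022.

[12] B. Hao, T. Lattimore, M. Wang. High-dimensional sparse linear bandits. NeurIPS, 2020.

[13] A. Agarwal, A. Agarwal, L. Masoero, J. Whitehouse. Multi-armed bandits with network interference. arXiv:2405.18621.

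[14] K. Kandasamy, J. Schneider, B. Póczos. High dimensional Bayesian optimisation and bandits via additive models. ICML, 2015.

[15] J. Ziomek, H. Bou-Ammar. Are random decompositions all we need in high dimensional Bayesian optimisation? ICML, 2023.

[16] C. Claus, C. Boutilier. The dynamics of reinforcement learning in cooperative multiagent systems. AAAI, 1998.

[17] M. Li, W. Lai, H. Wang. Characterizing oblivious common-reward multi-player bandits. arXiv:2610.29673.

[18] R. Aumann. Acceptable points in general cooperative $n$-person games. Contributions to the Theory of Games IV, 1959.

[19] A. Greenwald, A. Jafari. A general class of no-regret learning algorithms and game-theoretic equilibria. COLT, 2003.

[20] A. Blum, Y. Mansour. From external to internal regret. JMLR, 2007.

[21] M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.

[22] O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. Ann. Inst. H. Poincaré Probab. Statist., 2012.

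## A Appendix

### A.1 Proof of Proposition 1

Given $\mathcal F_{t-1}$, the probabilities of $(1,1)$ and $(2,2)$ have the form $xy$ and $(1-x)(1-y)$. Their product is at most $1/16$, so one of them is at most $1/4$. Let $f_t$ be the indicator of such a configuration.

The tuner earns at most $T/4$ in expectation. Since $f_t(1,1)+f_t(2,2)=1$ in every round, one of the two configurations earns at least $T/2$ in expectation. ∎

### A.2 Proof of Lemma 1

Write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$. Fix $t$ and $\phi$, and drop these subscripts from $x$, $u$ and $V$. Importance weighting gives
$$\mathbb E_tx=\eta f_t(\sigma_{t,\phi})\ge\eta G_t,\qquad \mathbb E_tx^2\le\eta^2V.$$

**Lower bound on one multiplier.** Let $\theta=1/(1+2\eta^2V)$ and $y=\theta x$. Then $\theta u=1+\theta x+\theta x^2\ge1+y+y^2$. Since $(1+y+y^2)(1-y+y^2)=1+y^2+y^4\ge1$, we get $1/u\le\theta(1-y+y^2)$. Using $\theta\eta^2V=(1-\theta)/2$ and $\theta\le1$,
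$$\mathbb E_t\frac1u\le\theta-\theta^2\eta G_t+\frac{1-\theta}2
=1-\eta G_t-(1-\theta)\Big[\frac12-(1+\theta)\eta G_t\Big].$$
The bracket is nonnegative because $\eta G_t\le1/4$. Hence
$$\mathbb E_t\big[e^{\eta G_t}/u\big]\le1.\tag{4}$$

**Upper bound on the normalizer.** By (D1), $\sum_\phi q_{t,\phi}x_{t,\phi}=0$. By (D3), $\mathbb E_tZ_t\le1+3\eta^2\bar V$. Hence
$$\mathbb E_t\big[Z_te^{-3\eta^2\bar V}\big]\le1.\tag{5}$$

**Sampling noise.** Since $r_t\in[-1,1]$, Hoeffding's lemma gives
$$\mathbb E_t\big[e^{\eta(r_t-\bar r_t)-\eta^2/2}\big]\le1.\tag{6}$$

For each of (4), (5) and (6), the product of the random variables over a fixed interval has mean at most one. By Markov's inequality, its logarithm exceeds $\iota$ with probability at most $e^{-\iota}$. There are at most $3T^2N$ such products. So with probability at least $1-\delta$, all their logarithms are at most $\iota$. We work on this event.

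For $I=[t_1,t_2]$, the update rule gives
$$1\ge q_{t_2+1,\phi}\ge\Big(1-\frac1T\Big)^Tq_{t_1,\phi}\prod_{t\in I}\frac{u_{t,\phi}}{Z_t}\ge\frac1{4TN}\prod_{t\in I}\frac{u_{t,\phi}}{Z_t}.$$
Since $\log(4TN)\le\iota$, it follows that
$$\eta\sum_{t\in I}G_t\le\sum_{t\in I}\log u_{t,\phi}+\iota\le\sum_{t\in I}\log Z_t+2\iota\le3\eta^2\bar V|I|+3\iota.$$
This bounds Quantity (A). By (D2) and $\bar r_t\le1$, Quantity (B) is at most $\kappa\sum_{t\in I}\epsilon_t(U_\phi)$. By (6), Quantity (C) is at most $\eta|I|/2+\iota/\eta$. Adding the three bounds proves the lemma. ∎

### A.3 Proof of Theorem 1

Every configuration can be reached by $L$ single-coordinate moves, so the stationary distribution $\pi$ has full support. Conditions (D1) and (D2) are immediate.

Fix $\phi$, and let $\rho=\rho(U_\phi)\ge2^{-H}$ be the weight of the moves whose support meets $U_\phi$. Let $K_1$ apply a move drawn from $q$ conditioned on meeting $U_\phi$. Let $K_0$ do the same conditioned on missing $U_\phi$, and take $K_0$ to be the identity if $\rho=1$. Note that $K_0$ commutes with $\phi$.

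Iterating $\pi=\rho K_1\pi+(1-\rho)K_0\pi$ gives
$$\pi=\sum_{m\ge0}\omega_mK_0^mK_1\pi,\qquad\omega_m=\rho(1-\rho)^m.$$
Define the distributions $\nu_m=\phi K_0^mK_1\pi$. Then $\phi\pi=\sum_m\omega_m\nu_m$ and $K_0^i\nu_m=\nu_{m+i}$. Since $\rho K_1\pi\ge q_\phi\,\phi\pi$,
$$\pi\ge q_\phi\sum_{i\ge0}(1-\rho)^iK_0^i\phi\pi=q_\phi\sum_{m\ge0}(m+1)\omega_m\nu_m.$$
The Cauchy–Schwarz inequality now gives, at every $\alpha$,
$$\frac{(\phi\pi)(\alpha)^2}{\pi(\alpha)}\le\frac1{q_\phi}\sum_{m\ge0}\frac{\omega_m\nu_m(\alpha)}{m+1}.$$
Summing over $\alpha$,
$$\|\sigma_\phi\|_\pi^2=\|\phi\pi\|_\pi^2-1\le\frac{\rho}{q_\phi}\Big(1+\log\frac1\rho\Big)\le\frac{(H+1)\rho(U_\phi)}{q_\phi}=:V_\phi.$$

Each support meets the supports of at most $kL^{k-1}n^k$ moves. Therefore $\sum_\phi\rho(U_\phi)\le kL^{k-1}n^k$, which proves (D3).

Apply Lemma 1 with $\eta=\sqrt{\iota/(\bar VT)}$ to get the bound $8\sqrt{\bar VT\iota}$. If this $\eta$ exceeds $1/4$, the bound exceeds $T$ and holds trivially. ∎

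### A.4 Proof of Lemma 2

#### A.4.1 Useful lemmas

**Lemma 3.** *If a signed measure $\sigma$ has zero marginals on both $U$ and $U^c$, then $|f(\sigma)|\le\epsilon_f(U)\|\sigma\|_1$.*

*Proof.* Fix $(x_0,y_0)$. The function $f(x,y_0)+f(x_0,y)-f(x_0,y_0)$ integrates to zero against $\sigma$. It is within $\epsilon_f(U)$ of $f(x,y)$ everywhere. ∎

**Lemma 4.** *Every group has at most $k$ members, and distinct final groups satisfy $\mathrm{sep}(C,C')\ge\frac1{2k}\max\{\rho(C),\rho(C')\}>0$.*

*Proof.* The second claim is the stopping condition of Step 1. For the first, let $\mathrm{cut}(C)$ be the weight of the moves whose support meets $C$ without containing it. We show by induction over the merges that
$$|C|\le k\qquad\text{and}\qquad\mathrm{cut}(C)\le\frac{|C|-1}{2k}\rho(C).$$
This holds for singletons. Suppose $C$ and $C'$ are merged. A move that cuts $C\cup C'$ either cuts $C$, cuts $C'$, or separates them. As $\rho$ is monotone,
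$$\mathrm{cut}(C\cup C')\le\frac{(|C|-1)+(|C'|-1)+1}{2k}\,\rho(C\cup C')<\rho(C\cup C').$$
So some support contains $C\cup C'$, and therefore $|C\cup C'|\le k$. ∎

**Lemma 5.** *The measures $\mu_{C,j}$ are fully supported distributions, and:*

1. *$w_0\mu_{C,0}\ge p_C/2$.*
2. *Let $\psi$ be a local move of $C$, and let $\max\{j,d(\psi)\}\le j'\le H$. Then each of $p_C$, $\psi p_C$ and $\mu_{C,j}$ is at most $\mu_{C,j'}/\xi(\psi)$.*
3. *$\sum_\phi q_\phi2^{d(\phi)}\le3k$.*

*Proof.* By Lemma 4, every overwrite of all of $C$ is a local move with positive weight. So $p_C$ has full support. Also,
$$\sum_\psi\xi(\psi)=\Big(1+\frac1{3k}\Big)^{|C|}-1\le e^{1/3}-1<\frac12.$$
For $j\ge1$, the measure $\mu_{C,j}$ is therefore a mixture of $p_C$ and the measures $\psi p_C$, with weight at least $1/2$ on $p_C$.

By (1), $\mu_{C,j}\le(1+2^j)p_C\le2^{j+1}p_C$. Hence $\sum_{j\ge1}w_j\mu_{C,j}\le p_C/2$. With (2), this proves claim 1 and shows that $\mu_{C,0}$ is a fully supported distribution. Since $w_0\ge3/4$, we also have $\mu_{C,0}\le\frac43p_C$.

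For claim 2, the mixture weight of $\psi p_C$ at level $j'$ is $\xi(\psi)$, which gives the bound on $\psi p_C$. Next, $p_C\le2\mu_{C,j'}$, and so $\mu_{C,0}\le3\mu_{C,j'}$. For $1\le j\le j'$ we have $\mu_{C,j}\le2\mu_{C,j'}$, because the weights of the local moves increase with the level and the weight of $p_C$ stays in $[1/2,1]$. As $1/\xi(\psi)\ge3$, claim 2 follows.

For claim 3, minimality of the depth gives $2^{d(\psi)}\le2+2\xi(\psi)/q_C(\psi)$. Thus $\sum_\psi q_C(\psi)2^{d(\psi)}\le3$. Each support meets at most $k$ groups, so
$$\sum_\phi q_\phi2^{d(\phi)}\le\sum_C\rho(C)\sum_\psi q_C(\psi)2^{d(\psi)}\le3\sum_C\rho(C)\le3k.\qquad∎$$

**Lemma 6.** *For every triple $e$, $\sum_\phi q_\phi c_{\phi,e}=q_{\phi_e}$. For every move $\phi$, $\sum_ec_{\phi,e}\le4k^2(k-1)$.*

*Proof.* The first identity follows from the definition of $\mathrm{sep}$.

If $c_{\phi,e}>0$, one of the two groups of $e$, say $C$, lies inside $U_\phi$. There are at most $k$ choices of $C$, and two choices for its position in the ordered pair. A move that meets $C$ meets at most $k-1$ other groups. So for each choice, the numerators $q_{\phi_e}$ sum to at most $(k-1)\rho(C)$. The denominators are at least $\rho(C)/(2k)$ by Lemma 4. The total is at most $2k\cdot2k(k-1)$. ∎

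#### A.4.2 Formal proof

**Condition (D1).** For a fixed group $C$, equation (1) shows that $\sum_\phi q_\phi\gamma_{\phi,C}=0$, where the sum is over the moves that meet $C$. Therefore $\sum_\phi q_\phi\tau_\phi=\sum_eq_{\phi_e}\beta_e$. By Lemma 6, this equals $\sum_\phi q_\phi\sum_ec_{\phi,e}\beta_e$. Hence $\sum_\phi q_\phi\sigma_\phi=0$.

**Condition (D2).** Fix $\phi=(U,v)$. We show that $\sigma_\phi$ and $\phi\pi-\pi$ have the same marginals on $U$ and on $U^c$.

*The marginal of $\tau_\phi$ on $U^c$.* Each product measure in $\tau_\phi$ has a factor $\phi_ip_i-p_i$ or $D_i^j$. This factor vanishes when the coordinates in $C_i\cap U$ are summed out. So $\tau_\phi$ has zero marginal on $U^c$, as does $\phi\pi-\pi$.

*The marginal of $\tau_\phi$ on $U$.* First sum out the groups disjoint from $U$, whose factors are distributions. Telescoping over $i'$, the sum $\sum_{i'\ne i}\beta^j_{i,i'}$ becomes
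$$D_i^j\otimes\Big(\bigotimes_{r\ne i}\nu^j_{i,r}-\bigotimes_{r\ne i}\mu_{r,0}\Big).$$
By (2), $\sum_jw_jD_i^j=\phi_ip_i-p_i$. After averaging over $j$, the subtracted term therefore cancels $\gamma_{\phi,C_i}$. What remains of $\tau_\phi$ is
$$\sum_{j=0}^Hw_j\sum_{i=1}^g\Big(\bigotimes_{r<i}\phi_rp_r\Big)\otimes(\phi_i\mu_{i,j}-\mu_{i,j})\otimes\Big(\bigotimes_{r>i}\mu_{r,j}\Big).$$
On $C_r\cap U$, both $\phi_rp_r$ and $\phi_r\mu_{r,j}$ have as marginal the point mass at $v_{C_r\cap U}$. We may thus replace the former by the latter without changing the marginal on $U$. The inner sum then telescopes to $\bigotimes_r\phi_r\mu_{r,j}-\bigotimes_r\mu_{r,j}$. Averaging over $j$ gives the marginal of $\phi\pi-\pi$ on $U$.

*The charges.* Each product measure in $\beta_e$ has a factor of total mass zero on each of the two groups of $e$. If $c_{\phi,e}>0$, one of these groups lies in $U$ and the other lies in $U^c$. Summing out either $U$ or $U^c$ then gives zero. So the charges change neither marginal.

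It remains to bound the total mass. We have $\|\gamma_{\phi,C}\|_1\le2$ and $\|\beta_e\|_1\le4$. By Lemma 6,
$$\|\sigma_\phi-(\phi\pi-\pi)\|_1\le2k+4k(k-1)+16k^2(k-1)+2\le16k^3.$$
Lemma 3 now gives (D2).

**Condition (D3).** We first show that every main effect and cross term of $\phi$ has $\|\cdot\|_\pi$-norm at most $b_\phi$.

*Main effects.* Let $\psi=\phi_C$. By (1), $\psi p_C\le p_C/q_C(\psi)$. Using $\pi\ge w_0\mu_0$ and Lemma 5(1),
$$\|\gamma_{\phi,C}\|_\pi^2\le2\sum_{x\in J_C}\frac{(\psi p_C(x)-p_C(x))^2}{p_C(x)}\le\frac2{q_C(\psi)}\le\frac{2\cdot2^{d(\psi)}}{\xi(\psi)}\le b_\phi^2.$$

*Cross terms.* Consider $w_j\beta^j_{i,i'}$, and attach the scalar $w_j$ to the factor $D_i^j$. By (2), $w_j\mu_{i,j}\le p_i$, and so $w_j\phi_i\mu_{i,j}\le\phi_ip_i$.

Each factor on a group $C_r$ is now a nonnegative measure or a difference of two. By Lemma 5(2), each of these nonnegative measures is at most $\mu_{r,j^+}/\xi(\phi_r)$. The same bound therefore holds for the absolute value of the factor. Since $\prod_r1/\xi(\phi_r)=(3kn)^{|U|}\le\Gamma$,
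$$|w_j\beta^j_{i,i'}|\le\Gamma\mu_{j^+}\le\Gamma\pi/w_{j^+}.$$
Together with $\|w_j\beta^j_{i,i'}\|_1\le4w_j$, this gives
$$\|w_j\beta^j_{i,i'}\|_\pi^2\le\frac{4\Gamma w_j}{w_{j^+}}\le
\begin{cases}16H\,\Gamma\,2^{d(\phi)},&j=0,\\ 4\,\Gamma\,2^{d(\phi)},&j\ge1.\end{cases}$$
By the triangle inequality, $\|\beta_{\phi,C_i,C_{i'}}\|_\pi\le(4\sqrt H+2H)\sqrt{\Gamma2^{d(\phi)}}\le b_\phi$.

*Summing up.* The measure $\tau_\phi$ has $g^2\le k^2$ terms, so $\|\sigma_\phi\|_\pi^2\le V_\phi$. By Cauchy–Schwarz and the second part of Lemma 6,
$$V_\phi\le2k^4b_\phi^2+8k^3\sum_ec_{\phi,e}b_{\phi_e}^2.$$
Each move is the first entry of at most $k^2$ triples. The first part of Lemma 6 and Lemma 5(3) give
$$\sum_\phi q_\phi V_\phi\le(2k^4+8k^5)\sum_\phi q_\phi b_\phi^2\le10k^5\cdot36H^2\Gamma\cdot3k=1080\,k^6H^2\Gamma.\qquad∎$$

### A.5 Proofs of Theorem 2 and Corollary 1

The first bound in Theorem 2 is Lemma 1 applied to the design of Lemma 2. For $\eta=\sqrt{\iota/(\bar VT)}$, its first two terms sum to at most $8\sqrt{\bar VT\iota}=\tilde O(\sqrt{n^kT})$. If this $\eta$ exceeds $1/4$, the resulting bound exceeds $T$ and holds trivially.

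For Corollary 1, change $\alpha_t$ into $\alpha_t^*$ one block of $P_t$ at a time. The gain from changing a block $B$ differs by at most $\epsilon_t(B)$ from the gain of the same change made at $\alpha_t$. Hence
$$f_t(\alpha_t^*)-f_t(\alpha_t)\le\sum_{B\in P_t}\big[f_t(\alpha^*_{t,B},\alpha_{t,B^c})-f_t(\alpha_t)+\epsilon_t(B)\big].$$
Apply Theorem 2 to each phase and to each of its at most $L$ blocks. The total is at most
$$L\Big(4\eta\bar VT+\frac{4s\iota}\eta\Big)+(16k^3+1)\sum_t\sum_{B\in P_t}\epsilon_t(B).$$
Substituting $\eta$ proves the claim. If $\eta$ is capped at $1/4$, the claimed bound again exceeds $T$. ∎

### A.6 Proof of Theorem 3

**Lemma 7.** *Let $f:J\to[1/4,1/2]$, $0<h\le1/4$, $S\subseteq J$ and $f'=f+h\mathbf 1_S$. Let $N_S$ count the rounds played in $S$. If $h^2\,\mathbb E_fN_S\le1/48$, then the laws of the run under Bernoulli rewards with means $f$ and $f'$ are within total variation distance $1/4$.*

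*Proof.* A play in $S$ contributes at most $h^2/(f'(1-f'))\le16h^2/3$ to the relative entropy. Other plays contribute nothing. By the chain rule, the total is at most $1/9$. Pinsker's inequality gives distance at most $\sqrt{1/18}<1/4$. ∎

**Proof of (1).** Let $T'=T/s$ and $h=\sqrt{n^k/(96T')}$, so that $mh\le1/4$. In each phase, draw $v\in J$ uniformly and independently, and use the mean reward
$$f_v(\alpha)=\tfrac14+h\,\#\{B:\alpha_B=v_B\}.$$
Fix a phase and a block $B$. Condition on the earlier phases and on $v_{B^c}$. Let $f$ be $f_v$ with the term for $B$ removed.

Under $f$, at least half of the $n^k$ values of $v_B$ are played at most $2T'/n^k$ times in expectation. This number equals $1/(48h^2)$ and is at most $T'/4$. For each such value, Lemma 7 shows that under $f_v$ it is played at most $T'/2$ times in expectation.

So the block costs at least $hT'/4$ on average, against the comparator $v$. Summing over blocks and phases gives $smhT'/4\ge m\sqrt{n^ksT}/40$. Some realization of the draws attains this average. ∎

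**Proof of (2).** Put
$$R=\frac1L\sqrt{\frac{MT}{3072k}},\qquad\Delta=\frac{4LR}T=\sqrt{\frac M{192kT}},\qquad h=4k\Delta.$$
The condition on $T$ gives $\Delta\le1/(16L)$, and so $h\le1/4$. Let $|\alpha|$ count the coordinates different from $1$, and let $f(\alpha)=\frac12-\Delta|\alpha|$. All interactions of $f$ vanish. If some move has expected regret at least $R$ under $f$, we are done.

Otherwise, sum the regrets of the $L$ moves that reset one coordinate to $1$. This gives
$$\mathbb E_f\sum_t|\alpha_t|\le LR/\Delta=T/4.$$
So the tuner plays $\mathbf 1=(1,\dots,1)$ at least $3T/4$ times in expectation. Also, one of the $M$ configurations $z$ with $|z|=k$ is played at most $T/(4kM)=1/(48h^2)$ times in expectation.

Let $f'=f+h\mathbf 1_{\{z\}}$. By Lemma 7, under $f'$ the tuner still plays $\mathbf 1$ at least $T/2$ times in expectation.

Let $\phi$ be the move that writes the $k$ entries of $z$ that differ from $1$. Under $f'$, it gains $h-k\Delta=3k\Delta$ at $\mathbf 1$, and it loses at most $k\Delta$ anywhere else. Therefore
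$$\mathbb E_{f'}\mathrm{Reg}_{[T]}(\phi)\ge k\Delta T=\frac{hT}{20}+\frac{hT}5.$$
Finally, $hT/20=4kLR/5\ge R$ and $\epsilon_{f'}(U_\phi)\le h$, which proves the claim. ∎
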